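# MATCHING ITERATION BOUNDS FOR LONG-STEP SEMIDEFINITE PROGRAMMING METHODS BASED ON GENERAL CENTRAL PATH MAPS

Claude

*Autonomous unpublished manuscript*

The central path of a semidefinite program can be described by many equations $\Phi(X,S)=\nu I$, and each gives its own long-step Newton method. We consider maps $\Phi$ that respect direct sums and satisfy a mild regularity condition. From the restriction of $\Phi$ to $1\times1$ matrices we compute a sequence $K_n$ that governs the cost of reducing the duality gap by a factor $2^L$. On one explicit problem of each large order $n$, every long-step or large-update method that uses block diagonal scalings, and whose steps at most double $X$ and $S$, takes $\Omega(K_nL)$ iterations. A matching $\mathcal O(K_nL)$ bound holds on all problems when $\Phi$ admits scalings with an averaging property, as the standard maps do. For a map of degree $p$, the order of $K_n$ is $n$ if $p\le1$ and $n^{p/(2p-1)}$ if $p>1$. Within this class of methods, the kernel-function exponents of Peng, Roos and Terlaky are sharp for semidefinite programming. No fixed map attains the short-step bound $\mathcal O(\sqrt nL)$ in this class, although fixed maps come within any factor that tends to infinity.

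KEY WORDS: semidefinite programming, interior-point methods, long-step methods, central path maps, kernel functions, lower bounds

## 1 Introduction

Primal-dual path-following methods for semidefinite programming (SDP) apply Newton's method to a symmetric reformulation of the equation $XS=\nu I$. Short-step methods aim at a value $\nu$ very close to the current normalized duality gap, and reduce the gap by a factor $2^L$ in $\mathcal O(\sqrt nL)$ iterations. Long-step methods aim at a fixed fraction of the gap. They are preferred in practice, but their classical bound is $\mathcal O(nL)$ at best [10, 11].

Burer and Monteiro [5] treated the reformulation itself as the variable. They bounded the complexity of a long-step method based on a general map $\Phi$ in terms of the second derivative of $\Phi$, and applied the result to

$$\Phi(X,S)=(XS+SX)/2,\tag{1}$$
$$\Phi(X,S)=L_x^TSL_x,\tag{2}$$
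$$\Phi(X,S)=X^{1/2}SX^{1/2},\tag{3}$$
$$\Phi(X,S)=W^{1/2}XSW^{-1/2}.\tag{4}$$

Here $L_x$ is the Cholesky factor of $X$, and $W\succ0$ solves $WXW=S$. Their bounds are $\mathcal O(n\sqrt\kappa L)$, $\mathcal O(n^2L)$, $\mathcal O(n^2L)$ and $\mathcal O(n^3L)$, where $\kappa$ is a condition number of the scalings. Monteiro and Tsuchiya [9] had obtained $\mathcal O(n^{3/2}L)$ for (3).

Other authors have changed the equation in search of better bounds. Darvay [6] applied a scalar function to both of its sides. Peng, Roos and Terlaky [12] derived directions from kernel functions and proved $\mathcal O(qn^{(q+1)/(2q)}L)$ for a family indexed by $q>1$. This becomes $\mathcal O(\sqrt n\log n\,L)$ when $q$ grows like $\log n$. Many further kernels have been analyzed (see [3]), with the aim of closing the remaining gap to $\sqrt n$. Ai and Zhang [1], and Li and Terlaky [8] for SDP, reached $\mathcal O(\sqrt nL)$ by giving one part of the direction an extra weight of order $\sqrt n$.

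All of these are upper bounds, so they do not tell us whether one map is really better than another. The known lower bounds concern linear programming. Todd and Ye [13] proved $\Omega(n^{1/3})$ for long-step methods, Deza, Nematollahi and Terlaky [7] approached $\sqrt n$ for methods that stay near the path, and Allamigeon et al. [2] ruled out strongly polynomial bounds. None of these results separates one reformulation from another.

This paper determines how the complexity depends on the map. Suppose that $\Phi(X,S)=\varphi(t)I$ whenever $XS=tI$, and put

$$h(t)\equiv\frac{\varphi(1)-\varphi(t)}{\varphi'(t)},\qquad f(\ell)\equiv\max\Big\{1,\ \sup_{t\ge\ell}h(t)\Big\}.\tag{5}$$

Define $\ell_n$ and $K_n$ by

$$f(\ell_n)^2=n\ell_n,\qquad K_n\equiv\frac{n}{f(\ell_n)}=\sqrt{\frac n{\ell_n}}.\tag{6}$$

Under Assumptions 1 and 2 below, we prove the following.

- With block diagonal scalings and steps that at most double $X$ and $S$, every long-step or large-update method needs $\Omega(K_nL)$ iterations in the worst case.
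- With block diagonal scalings and arbitrary steps, every long-step method that keeps $\lambda_{\min}[XS]\ge\ell\nu$ needs $\Omega(nL/f(\ell))$ iterations, provided that $f(\ell)\le\sqrt n$.
- With the averaging scalings of Subsection 2.3, one explicit method attains the first bound. It also attains the second for $\ell_n\le\ell\le1/4$ if $h$ is bounded near zero or $h(t)=\mathcal O(h(2t))$ there.

Within these classes, the way in which $XS$ is symmetrized therefore has no effect on the order of the complexity, while the scalar function $\varphi$ determines it. For example:

| Map | Order of $K_n$ |
|---|---|
| (1)–(4) | $n$ |
| $XS^2X$ | $n^{2/3}$ |
| $p$-th power of (2), (3) or (4), $0<p\le1$ | $n$ |
| $p$-th power of (2), (3) or (4), $p>1$ | $n^{p/(2p-1)}$ |
| $\varphi(t)=te^{1-1/t}$ applied to (2), (3) or (4) | $\sqrt{n\log n}$ |

For the Nesterov–Todd scaling, upper bounds with the exponents $p/(2p-1)$ are those of [12]. Their optimality, the general formula (6), and the upper bounds for all averaging scalings appear to be new.

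We borrow several ideas. Forcing the iterates along a curved boundary comes from [13], and pressing the path against the boundary with many similar constraints comes from [7]. Our potential function gives extra weight to eigenvalues below the target, in the spirit of [1]. Linearizing a factor of $X$ goes back to [9].

Section 2 describes the maps and methods. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 computes $K_n$ for specific maps and applies the results to the algorithm of [5] and to kernel functions.

### 1.1 Notation and Terminology

We write $A\bullet B\equiv\operatorname{Tr}A^TB$, and use $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. Recall that $\|AB\|_*\le\|A\|_F\|B\|_F$. The symbol $\oplus$ denotes a block diagonal sum, and $s_+\equiv\max\{s,0\}$. A superscript $+$ marks a quantity after a step. Constants, including those hidden in $\mathcal O$, $\Omega$ and $\Theta$, may depend on $h$ and on the fixed parameters $\sigma$, $\gamma$ and $\Gamma$. They never depend on $n$, $L$ or the problem data.

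## 2 Long-Step Methods for General Central Path Maps

In this section, we state our assumptions on the map and define the methods to which the bounds apply.

### 2.1 The SDP problem and the Newton direction

We study the pair of problems

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ \ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

where the matrices are symmetric of order $n$ and the $A_i$ are linearly independent. All iterates $(X,S)$ are feasible and positive definite, and $\mu\equiv X\bullet S/n$. A direction $(\Delta X,\Delta S)$ is *feasible* if $\Delta S$ lies in the span of the $A_i$ and $\Delta X$ is orthogonal to that span. In that case $\Delta X\bullet\Delta S=0$.

**Assumption 1.** *The map $\Phi$ is defined and continuously differentiable on positive definite pairs of every order, and takes symmetric values. Moreover:*

*(a) $\Phi(X_1\oplus X_2,S_1\oplus S_2)=\Phi(X_1,S_1)\oplus\Phi(X_2,S_2)$;*

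*(b) there is a $C^2$ function $\varphi$ on $(0,\infty)$, with $\varphi'>0$, such that $\Phi(X,S)=\varphi(t)I$ whenever $XS=tI$.*

Given a *target* $\nu>0$ and a nonsingular *scaling* $P$, the Newton direction is the feasible direction that solves the linearization of

$$\Phi(PXP^T,\ \nu^{-1}P^{-T}SP^{-1})=\varphi(1)I.\tag{7}$$

We allow only scalings for which this direction exists and is unique. If $\Phi$ is homogeneous of degree $p$ in $S$, then (7) is the equation of [5] with right-hand side $\varphi(1)\nu^pI$. For other maps, dividing by $\nu$ is the normalization used in [6].

### 2.2 The response function of a map

We call the function $h$ in (5) the *response* of $\Phi$, and put $\rho(t)\equiv-h(t)/t$. The response is $C^1$, has the sign of $1-t$, and satisfies $h'(1)<0$.

**Assumption 2.** *The function $\rho$ is nondecreasing and bounded on $[1,\infty)$, and $h$ is monotone on some interval $(0,t_*]$.*

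It follows that there are constants $c_1>0$ and $c_2\ge2$ with

$$c_1(t-1)\le-h(t)\le c_2(t-1)\quad(t\ge1),\qquad h(t)\le c_2(1-t)\quad(\tfrac12\le t\le1).\tag{8}$$

The function $f$ is continuous and nonincreasing, and $f(1)=1$. Hence (6) has a unique solution $\ell_n\in(0,1]$. Since $f$ is finite on $(0,\infty)$, we have $\ell_n\to0$. We let $f(0)$ denote the limit of $f$ at zero, which may be infinite.

The next lemma shows that the response alone determines the Newton direction at points that are central block by block.

**Lemma 2.1.** *Let $X$, $S$ and $P$ be block diagonal with a common partition, and suppose that $X_jS_j=\lambda_jI$ for each block $j$. If a block diagonal feasible direction satisfies*

$$\Delta X_jS_j+X_j\Delta S_j=\nu h(\lambda_j/\nu)I\quad\text{for all }j,$$

*then it is the Newton direction.*

*Proof.* Put $h_j\equiv h(\lambda_j/\nu)$. The curve

$$X_j(s)=X_j+s\Delta X_j,\qquad S_j(s)=(\lambda_j+s\nu h_j)X_j(s)^{-1}$$

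has tangent $(\Delta X,\Delta S)$ at $s=0$. By Assumption 1, the left side of (7) equals $\bigoplus_j\varphi(\lambda_j/\nu+sh_j)I$ along this curve. Its derivative at $s=0$ is $\bigoplus_j(\varphi(1)-\varphi(\lambda_j/\nu))I$, which is the linearized equation. ∎

### 2.3 Averaging scalings

The upper bounds require information at general points as well. Let $t_1,\dots,t_n$ be the eigenvalues of $XS/\nu$ and let $T\equiv\operatorname{Diag}(t)$.

We call $P$ *averaging* if some change of variables $(X,S)\mapsto(QXQ^T,\nu^{-1}Q^{-T}SQ^{-1})$ takes the current point to $(I,T)$ and the linearization of (7) to

$$\Delta S_{ii}+t_i\Delta X_{ii}=h(t_i),\qquad \Delta S_{ij}+M_{ij}\Delta X_{ij}=0\quad(i\ne j),\tag{9}$$

where $M_{ij}=M_{ji}$ lies between $t_i$ and $t_j$. We put $M_{ii}\equiv t_i$.

A feasible solution of the homogeneous version of (9) satisfies $\sum M_{ij}\Delta X_{ij}^2=-\Delta X\bullet\Delta S=0$, and so vanishes. Thus the Newton direction exists and is unique. Proposition 5.1 shows that all the scalings considered in [5] for the maps (1)–(4) are averaging.

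### 2.4 The methods under consideration

At iteration $k$, a *method based on $\Phi$* chooses a target $\nu_k$, a scaling $P_k$, and a step size $\alpha_k>0$ along the Newton direction. These choices may depend on the data and on the history in any way. The method stops when $\mu_k\le2^{-L}\mu_0$.

Fix $\sigma\in(0,1)$. We say that the method

- is *long-step* if $\nu_k\le\sigma\mu_k$ for all $k$;
- is *large-update* if $\nu_0\le\mu_0$ and, for each $k$, either $\nu_{k+1}=\nu_k$ or $\nu_{k+1}\le\sigma\nu_k$;
- has *depth* $\ell\ge0$ if $\lambda_{\min}[X^kS^k]\ge\ell\nu_k$ for all $k$;
- takes *moderate steps* if $X^{k+1}\preceq2X^k$ and $S^{k+1}\preceq2S^k$ for all $k$.

A long-step method confined to the usual wide neighborhood $\lambda_{\min}[XS]\ge(1-\gamma)\mu$ has depth $1-\gamma$. Steps that stay in the primal and dual Dikin ellipsoids are moderate.

## 3 The Lower Bound

In this section, we exhibit a problem on which every method follows a two-dimensional recurrence, and we bound the speed of that recurrence.

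Let $n\ge4$ and $N\equiv n-2$. The dual problem is to minimize $u$ over $(u,w_1,\dots,w_N)$ subject to

$$S=\begin{pmatrix}u&\bar w\\ \bar w&1\end{pmatrix}\oplus\operatorname{Diag}(w_1,\dots,w_N)\succeq0,\qquad\bar w\equiv\frac1N\sum_iw_i.\tag{10}$$

The primal problem is to minimize $X_{22}$ subject to $X\succeq0$, $X_{11}=1$, and $X_{i+2,i+2}=-2X_{12}/N$ for $i=1,\dots,N$.

For $a,w>0$, the pair

$$X=\begin{pmatrix}1&-w\\-w&a+w^2\end{pmatrix}\oplus\frac{2w}NI_N,\qquad S=\begin{pmatrix}a+w^2&w\\w&1\end{pmatrix}\oplus wI_N\tag{11}$$

is strictly feasible, and

$$XS=aI_2\oplus dI_N,\qquad d\equiv2w^2/N.$$

We start from the central point $a=d=1$, so $\mu_0=1$. Scalings are assumed to be block diagonal for the partition $(2,N)$. With $r\equiv a/d$, we have

$$d/2\le\mu\le(1+2r/n)\,d.\tag{12}$$

**Lemma 3.1.** *Every iterate has the form (11). For a step of size $\alpha$ with target $\nu$, put $\delta\equiv\alpha\rho(d/\nu)/2$. Then $\delta<1$ and*

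$$d^+=(1-\delta)^2d,\qquad(1-\delta)^2r^++\frac N2\delta^2=r+\frac{\alpha\nu}d\,h(a/\nu).\tag{13}$$

*If the step is moderate, the right side of the second equation is at most $2r$.*

*Proof.* Differentiate (11) along a vector $(\dot a,\dot w)$. This gives a block diagonal feasible direction with

$$\Delta XS+X\Delta S=\dot aI_2\oplus\dot dI_N,\qquad\dot d=2d\dot w/w.$$

By Lemma 2.1, it is the Newton direction when $\dot a=\nu h(a/\nu)$ and $\dot d=\nu h(d/\nu)$. For this choice, $\alpha\dot w=-\delta w$.

The step replaces $w$ by $w^+=(1-\delta)w$, and it replaces the entry $a+w^2$ by $a+w^2+\alpha(\dot a+2w\dot w)$. The new point thus has the form (11), with

$$a^+=a+\alpha\dot a-\delta^2w^2.$$

Strict feasibility gives $a^+>0$ and $\delta<1$. Dividing by $d$ yields (13).

Finally, let $v\equiv(1,-w,0,\dots,0)^T$. Then $v^TSv=a$ and $v^TS^+v=a+\alpha\dot a$. A moderate step therefore has $a+\alpha\dot a\le2a$. ∎

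**Lemma 3.2.** *(a) If $a\ge\max\{d,\nu\}$, then $r^+\le r$.*

*(b) Let $\theta>1$ and $f\ge1$, and suppose that $d\ge\theta\nu$. Suppose also that either $h(a/\nu)\le f$, or the step is moderate and $a/\nu\le f^2/n$. Then $\delta>0$ and*

$$(1-\delta)^2r^++\frac N4\delta^2\le r+c_3\frac{f^2}n,\qquad c_3\equiv\max\Big\{1,\frac8{\rho(\theta)^2}\Big\}.\tag{14}$$

*Proof.* In (a) we have $\rho(a/\nu)\ge\rho(d/\nu)$. This follows from Assumption 2 if $d\ge\nu$, and from the signs of the two numbers otherwise. The right side of (13) is then

$$r(1-\alpha\rho(a/\nu))\le r(1-2\delta)\le r(1-\delta)^2.$$

In (b) we have $\rho(d/\nu)\ge\rho(\theta)>0$, so $\delta>0$ and $\alpha\le2\delta/\rho(\theta)$. If $h(a/\nu)\le f$, then

$$\frac{\alpha\nu}dh(a/\nu)\le\frac{2f\delta}{\rho(\theta)}\le\frac N4\delta^2+\frac{4f^2}{N\rho(\theta)^2},$$

and (14) follows because $N\ge n/2$. In the other case $r\le a/\nu\le f^2/n$, so the right side of (13) is at most $2r\le r+f^2/n$. ∎

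**Theorem 3.3. (Lower Bound)** *Let Assumptions 1 and 2 hold, let $n$ be sufficiently large, and let $L\ge10$. Apply a method based on $\Phi$, with block diagonal scalings, to problem (10) from the central point $a=d=1$.*

*(a) If the method takes moderate steps and is long-step or large-update, it needs $\Omega(K_nL)$ iterations.*

*(b) If the method is long-step and has depth $\ell\ge0$, where $f(\ell)\le\sqrt n$, it needs $\Omega(nL/f(\ell))$ iterations, whatever its step sizes.*

*The constants and the threshold on $n$ depend only on $h$ and $\sigma$.*

*Proof.* Increasing $\sigma$ enlarges both classes, so we may assume $\sigma\ge1/2$. Put $\theta\equiv\sigma^{-1/4}\in(1,2)$. Let $f\equiv f(\ell_n)$ in case (a) and $f\equiv f(\ell)$ in case (b). In both cases $1\le f\le\sqrt n$.

Call an iteration *long* if $d\ge\theta\nu$. Every long iteration satisfies (14). In case (b) this is because $a/\nu\ge\ell$. In case (a), either $a/\nu\ge\ell_n$, so that $h(a/\nu)\le f$, or $a/\nu<\ell_n=f^2/n$.

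We may assume that the method terminates. We first prove three claims:

1. The ratio $r$ never exceeds a constant $\bar r$.
2. The long iterations form $\mathcal O(L)$ runs of consecutive iterations.
3. Together, the long iterations reduce $\log_2d$ by at least $L/4$.

Note that, by (12), all iterations together reduce $\log_2d$ by at least $L-1$.

*Long-step methods.* Let $\bar r\equiv2(1+c_3)$, and suppose inductively that $r\le\bar r$. For large $n$, (12) gives $\nu\le\sigma\mu\le d/\theta$, so the iteration is long. If $r\ge1$, then $r^+\le r$ by Lemma 3.2(a). If $r<1$, the right side of (14) is at most $1+c_3$. For large $n$ this forces $\delta\le1/4$, and hence $r^+\le\bar r$. Thus all iterations are long, and the claims follow.

*Large-update methods with moderate steps.* We show inductively that $r\le\bar r\equiv8$ and $d\ge\nu/\theta$. Both inequalities hold initially, and lowering the target preserves them.

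By Lemma 3.1, $N\delta^2\le4r\le32$. For large $n$ we therefore have $\theta^{-1}<(1-\delta)^2<\theta$. If $r\ge2$, then $a\ge2d\ge\nu$, and $r^+\le r$ by Lemma 3.2(a). If $r<2$, then $r^+\le2\theta r\le8$. Moreover, $\delta$ has the sign of $d-\nu$, so

$$d\le\nu\ \Longrightarrow\ d\le d^+<\theta\nu,\qquad d>\nu\ \Longrightarrow\ \nu/\theta<d^+<d.$$

This completes the induction.

Define a *stage* to be a maximal sequence of iterations with the same target. The implications above show that, within a stage, the iterations that are not long come last. Together they reduce $d$ by a factor of at most $\theta^2=\sigma^{-1/2}$.

Before termination, (12) gives $d>2^{-L-1}$. An iteration that is not long therefore has $\nu>2^{-L-2}$. Since $\nu_0\le1$, such iterations occur in at most $1+(L+2)/\log_2(1/\sigma)$ stages. This proves the second claim. It also shows that these iterations reduce $\log_2d$ by at most $(L+3)/2$. The long iterations account for at least $(L-5)/2\ge L/4$, which is the third claim.

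*Counting the long iterations.* In a long iteration, (14) gives $N\delta^2/4\le\bar r+c_3$, so $0<\delta\le1/4$ for large $n$. The iteration reduces $\log_2d$ by $-2\log_2(1-\delta)\le4\delta$. Hence $\sum\delta\ge L/16$, where sums now run over the long iterations.

We also have

$$r^+-(1-\delta)^2r^+\le2\bar r\delta\le\frac N8\delta^2+\frac{8\bar r^2}N.$$

Adding this to (14) and using $f\ge1$, we obtain

$$\frac N8\delta^2\le r-r^++\mathcal O(f^2/n).$$

The differences $r-r^+$ telescope over each run. If there are $k$ long iterations, it follows that

$$\sum\delta^2=\mathcal O\big(L/n+kf^2/n^2\big).$$

By the Cauchy–Schwarz inequality,

$$\frac{L^2}{256}\le k\sum\delta^2=\mathcal O\Big(\frac{kL}n+\frac{k^2f^2}{n^2}\Big).$$

Therefore $k=\Omega(\min\{nL,nL/f\})=\Omega(nL/f)$. ∎

If $h$ is bounded above, part (b) applies with $\ell=0$. It then gives $\Omega(nL)$ with no condition on the neighborhood or the step sizes.

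If $h$ is unbounded above, some condition is needed on this example, because (13) permits steps with $\delta$ near $1/2$ from points extremely close to the boundary. We do not know whether such steps improve the worst case over all problems. The theorem also does not cover predictor-corrector methods that recenter between steps. Since (10) contains a $2\times2$ block, it gives no lower bound for linear programs.

## 4 Analysis of a Method Attaining the Bound

In this section, we state a long-step algorithm and show that its complexity matches Theorem 3.3.

Let $t_1,\dots,t_n$ be the eigenvalues of $XS/\nu$, and let $\tau\equiv\min_it_i$. For a parameter $f\ge1$, define

$$E\equiv\sum_i\frac{h(t_i)^2}{t_i},\qquad D\equiv\sum_i\frac{(1-t_i)h(t_i)}{t_i}+f\sum_i\frac{(1-t_i)_+h(t_i)}{t_i}.$$

Every term in these sums is nonnegative.

**Damped Long-Step Algorithm:**

Let $L\ge1$, $\sigma,\gamma\in(0,1)$, $f\ge1$ and $\beta>0$ be given, together with a strictly feasible point satisfying $\lambda_{\min}[XS]\ge(1-\gamma)\mu_0$. Set $\nu=\sigma(1-\gamma)\mu_0$.

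**Repeat until** $\mu\le2^{-L}\mu_0$ **do**

1. While $\nu>\sigma\mu$, replace $\nu$ by $\sigma\nu$.
2. Choose an averaging scaling and compute the Newton direction.
3. Take the step of size $\alpha=\beta f/D$.

**End**

This method is both long-step and large-update. Its analysis rests on the following estimate, which does not involve the largest eigenvalue of $XS$ or any condition number of the scaling.

**Lemma 4.1.** *Take a step of size $\alpha$ along a feasible solution of (9), and suppose that $\eta\equiv\alpha^2E/\tau\le1/100$. Then the new point is positive definite and the step is moderate. Put $u_i\equiv\alpha h(t_i)/t_i$. The eigenvalues $t_i^+$ of $X^+S^+/\nu$ can be numbered so that*

$$\log t_i^+=\log t_i+u_i+e_i,\qquad\sum_iu_i^2\le\eta,\qquad\sum_i|e_i|\le9\eta.\tag{15}$$

*Moreover, $\sum_it_i^+=\sum_it_i(1+u_i)$.*

*Proof.* The bound on $\sum u_i^2$ is immediate. Work in the variables of (9), and put $A\equiv\alpha\Delta X$ and $B\equiv\alpha\Delta S$. Since $A\bullet B=0$, the diagonal equations in (9) give the trace identity. For the same reason,

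$$\sum_{i,j}M_{ij}A_{ij}^2+\sum_{i,j}\frac{B_{ij}^2}{M_{ij}}=\sum_{i,j}\frac{(M_{ij}A_{ij}+B_{ij})^2}{M_{ij}}=\alpha^2E=\eta\tau.\tag{16}$$

Write $M_{ij}=\pi_{ij}t_i+\pi_{ji}t_j$, where $\pi_{ij}\ge0$ and $\pi_{ij}+\pi_{ji}=1$. Define

$$U_{ij}\equiv\pi_{ij}A_{ij},\qquad\hat U\equiv T^{1/2}UT^{-1/2},\qquad\hat B\equiv T^{-1/2}BT^{-1/2}.$$

We have $M_{ij}\ge\tau$, $\ t_it_j\ge\tau M_{ij}$ and $t_i\pi_{ij}^2\le M_{ij}$. By (16), each of $A$, $U$, $\hat U$ and $\hat B$ therefore has Frobenius norm at most $\sqrt\eta\le1/10$. The bounds on $A$ and $\hat B$ prove the first assertion.

By construction,

$$U+U^T=A,\qquad TU+U^TT+B=\operatorname{Diag}(t_iu_i).$$

Let $J\equiv I+U$ and $T_1\equiv\operatorname{Diag}(t_i(1+u_i))$. Expanding the products gives

$$J^{-1}(I+A)J^{-T}=I-R_1,\qquad J^T(T+B)J=T_1+T^{1/2}RT^{1/2},$$

where

$$R_1\equiv J^{-1}UU^TJ^{-T},\qquad R\equiv\hat U^T\hat U+\hat U^T\hat B+\hat B\hat U+\hat U^T\hat B\hat U.$$

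Thus $\|R_1\|_*\le2\eta$ and $\|R\|_*\le3.1\eta$. Since $T_1\succeq0.9\,T$, we can write

$$J^T(T+B)J=T_1^{1/2}(I+R_2)T_1^{1/2},\qquad\|R_2\|_*\le4\eta.$$

The $t_i^+$ are the eigenvalues of $(I-R_1)\,T_1^{1/2}(I+R_2)T_1^{1/2}$.

We now use the multiplicative form of Lidskii's theorem [4, Section III.4]. For $Y,Z\succ0$, with eigenvalues listed in decreasing order, it states that $\log\lambda(YZ)-\log\lambda(Y)$ is majorized by $\log\lambda(Z)$. In particular,

$$\sum_i|\log\lambda_i(YZ)-\log\lambda_i(Y)|\le\sum_i|\log\lambda_i(Z)|.$$

Apply this first with $Z=I+R_2$ and then with $Z=I-R_1$. For a suitable numbering,

$$\sum_i\big|\log t_i^+-\log\big(t_i(1+u_i)\big)\big|\le\tfrac43\big(\|R_1\|_*+\|R_2\|_*\big)\le8\eta.$$

Since $|\log(1+u_i)-u_i|\le u_i^2$, (15) follows. ∎

With $\chi(t)\equiv t-1-\log t$, define the potential

$$G\equiv\sum_i\chi(t_i)+f\sum_i\chi(\min\{t_i,1\})\ \ge0.$$

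**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, and with $\nu$ unchanged,*

$$G^+\le G-\alpha D+19f\eta.$$

*Proof.* By (15) and the trace identity, the first sum in $G$ increases by at most $\sum(t_i-1)u_i+9\eta$.

As a function of $\log t$, the quantity $\chi(\min\{t,1\})$ has derivative $-(1-t)_+$. This derivative is bounded by one in absolute value and is 1-Lipschitz in $\log t$. The second sum therefore increases by at most

$$-\sum(1-t_i)_+u_i+\eta/2+9\eta.$$

Multiply this by $f$, add the first estimate, and use $f\ge1$. ∎

**Proposition 4.3.** *Let $0<\ell\le1/4$ and $f\equiv f(\ell)$, and suppose that $f^2\le n\ell$. Assume one of the following:*

*(i) $h\ge f/\Gamma$ on $[\ell,2\ell]$, for a constant $\Gamma$;*

*(ii) $h$ is nonincreasing on $(0,\ell]$ and $h(\ell)=f$.*

*If $\beta$ is a sufficiently small constant, the algorithm takes moderate steps and terminates in $\mathcal O(nL/f)$ iterations. In case (i) it has depth $\ell$.*

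*Proof.* After step 1, the mean of the $t_i$ is at least $1/\sigma$. The function $(t-1)_+^2/t$ is convex and nondecreasing, so (8) and Jensen's inequality give

$$D\ge c_4n,\qquad c_4\equiv c_1(1-\sigma)^2/\sigma.$$

Let $H\equiv\max\{f,\max_ih(t_i)\}$. By (8) and $c_2\ge2$, we have $h(t_i)\le c_2H(1-t_i)$ whenever $t_i<1$. Together with (8) for $t_i\ge1$, this gives $E\le c_2(H/f)D$. Hence

$$\eta\le\frac{c_2\beta H\alpha}\tau=c_2\beta^2\,\frac{fH}{D\tau}.\tag{17}$$

If $\tau\ge\ell$, then $H=f$ and

$$\frac{fH}{D\tau}\le\frac{f^2}{c_4n\ell}\le\frac1{c_4}.$$

If $\tau<\ell$ and (ii) holds, then $H=h(\tau)$, and the term of $D$ belonging to $\tau$ gives $D\ge fH/(2\tau)$. In both situations $\eta=\mathcal O(\beta^2)$. For small $\beta$, Lemmas 4.1 and 4.2 apply and yield

$$G^+\le G-\beta f/2.\tag{18}$$

In case (i) we must show that $\tau\ge\ell$ at every iteration. This holds initially and is preserved by step 1. Suppose that it holds before step 3. If $t_i\le2\ell$, then $u_i\ge\alpha f/(2\Gamma\ell)$, while (17) gives $\eta\le c_2\beta\alpha f/\ell$. Thus $u_i\ge9\eta$ for $\beta\le1/(18c_2\Gamma)$, and $t_i^+\ge t_i$ by (15). If $t_i>2\ell$, then (15) gives $t_i^+\ge t_i/2>\ell$.

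It remains to count the iterations. Initially every $t_i$ exceeds one, so $G\le\sum t_i=\mathcal O(n)$.

A reduction of $\nu$ occurs only when $\sum t_i<n/\sigma$, and it multiplies each $t_i$ by $1/\sigma$. It does not increase the second sum in $G$, and it increases the first by at most $(1/\sigma-1)n/\sigma$. A reduction also requires $\nu>\sigma\mu>\sigma2^{-L}\mu_0$, so there are $\mathcal O(L)$ of them.

The initial value of $G$ and all its increases therefore total $\mathcal O(nL)$. Since $G\ge0$, the result follows from (18). ∎

**Theorem 4.4. (Iteration Complexity)** *Let Assumptions 1 and 2 hold, suppose that $\Phi$ admits an averaging scaling for every point and target, and let $n$ be sufficiently large. For suitable $f$ and $\beta$, the Damped Long-Step Algorithm has the following properties on every problem of order $n$.*

*(a) It takes moderate steps and terminates in $\mathcal O(K_nL)$ iterations.*

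*(b) Suppose that $h$ is bounded above, or that $h(t)=\mathcal O(h(2t))$ as $t\to0$. Then, for each $\ell\in[\ell_n,1/4]$, it can be run with depth $\ell$ so as to terminate in $\mathcal O(nL/f(\ell))$ iterations, uniformly in $\ell$.*

*For $L\ge10$, both bounds are optimal up to constant factors in the corresponding classes of Theorem 3.3.*

*Proof.* If $h$ is bounded above, then $f(\cdot)$ is bounded and $K_n=\Theta(n)$. Both parts follow from Proposition 4.3(i) with $\ell=1/4$.

Otherwise, Assumption 2 implies that $h$ is nonincreasing near zero and tends to infinity there. Hence $f(\ell)=h(\ell)$ for all small $\ell$. Since $\ell_n\to0$, Proposition 4.3(ii) applies with $\ell=\ell_n$ and gives (a).

For (b), consider the ratio of $f(\ell)$ to the minimum of $h$ on $[\ell,2\ell]$. It is continuous on $(0,1/4]$ and equals $h(\ell)/h(2\ell)$ near zero, so it is bounded by a constant $\Gamma$. Also $f(\ell)^2\le n\ell$ for $\ell\ge\ell_n$. Proposition 4.3(i) now applies.

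Optimality is Theorem 3.3. ∎

## 5 Examples

In this section, we verify the hypotheses for specific maps and evaluate the resulting bounds.

### 5.1 The Standard Maps and Their Transforms

For a positive definite matrix $Y$, we define $\varphi(Y)$ by applying $\varphi$ to the eigenvalues of $Y$.

**Proposition 5.1.** *Let $\Phi$ be the map (1), the map $XS^2X$, or a map $\varphi(\Phi_0)$, where $\Phi_0$ is one of (2)–(4) and $\varphi$ is $C^2$ with $\varphi'>0$. Then Assumption 1 holds.*

*For maps built from (2), a scaling is averaging if the product of the scaled matrices is lower triangular. For the other maps, it is averaging if the scaled matrices commute. Such scalings always exist, and can be chosen block diagonal when $X$ and $S$ are.*

*Proof.* Assumption 1 follows directly from the formulas. A scaling that sends $X$ to $I$ and $S$ to a diagonal matrix meets both conditions, and can be constructed block by block.

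Let $(X,S)$ now denote the scaled pair in (7). Apart from (2), all the maps commute with orthogonal conjugation, so we may take $X=\operatorname{Diag}(x)$ and $S=\operatorname{Diag}(s)$, with $t_i=x_is_i$. We claim that the $(i,j)$ entry of the derivative is a positive multiple of

$$x_ix_j\Delta S_{ij}+M_{ij}\Delta X_{ij},\qquad M_{ij}=\frac{\omega_jt_i+\omega_it_j}{\omega_i+\omega_j},\tag{19}$$

for some weights $\omega_i>0$. For three of the maps, direct differentiation gives:

| Map | Coefficient of $\Delta X_{ij}$ | Coefficient of $\Delta S_{ij}$ | $\omega_i$ |
|---|---|---|---|
| (1) | $(s_i+s_j)/2$ | $(x_i+x_j)/2$ | $x_i$ |
| (3) | $\dfrac{\sqrt{x_i}\,s_i+\sqrt{x_j}\,s_j}{\sqrt{x_i}+\sqrt{x_j}}$ | $\sqrt{x_ix_j}$ | $\sqrt{x_i}$ |
| $XS^2X$ | $x_is_i^2+x_js_j^2$ | $x_ix_j(s_i+s_j)$ | $1/s_i$ |

For (4), write $X=ZVZ$ and $S=Z^{-1}VZ^{-1}$ with $Z=W^{-1/2}$, so that $\Phi=V^2$. At the current point, $Z$ and $V$ are diagonal, $x_i=z_i^2v_i$ and $t_i=v_i^2$. Differentiating, we find

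$$\Delta X_{ij}=(z_iv_i+z_jv_j)\Delta Z_{ij}+z_iz_j\Delta V_{ij},$$
$$z_iz_j\Delta S_{ij}=-(v_i/z_i+v_j/z_j)\Delta Z_{ij}+\Delta V_{ij}.$$

The $(i,j)$ entry of the derivative of $\Phi$ is $(v_i+v_j)\Delta V_{ij}$. Eliminating $\Delta Z_{ij}$ gives (19) with $\omega_i=z_iv_i$.

In all four cases, the change of variables $Q=X^{-1/2}$ turns (19) into the off-diagonal part of (9).

The map (2) is invariant under lower triangular scalings with positive diagonal. Scaling by $L_x^{-1}$ makes $X=I$. The new $S$ is then symmetric and lower triangular, hence equal to a diagonal matrix $T$. For $i>j$, the $(i,j)$ entry of the derivative is $\Delta S_{ij}+t_i\Delta X_{ij}$, as required.

At a point where $\Phi_0$ is diagonal, composing with $\varphi$ multiplies each entry of the derivative by a positive divided difference of $\varphi$. This leaves the off-diagonal equations unchanged. Finally, the $i$-th diagonal equation is in every case

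$$\varphi'(t_i)(s_i\Delta X_{ii}+x_i\Delta S_{ii})=\varphi(1)-\varphi(t_i),$$

which is the diagonal part of (9). ∎

### 5.2 Homogeneous Maps

For $\varphi(t)=t^p$ with $p>0$, we have

$$h(t)=\frac{t^{1-p}-t}p,\qquad\rho(t)=\frac{1-t^{-p}}p.$$

Assumption 2 and the extra hypothesis of Theorem 4.4(b) both hold. If $p\le1$, then $h$ is bounded above. If $p>1$, then $f(\ell)=\Theta(\ell^{1-p})$ on $(0,1]$, and $\ell_n=\Theta(n^{-1/(2p-1)})$. Theorems 3.3 and 4.4 give the following.

**Theorem 5.2.** *Let $\Phi$ be a map from Proposition 5.1 with $\varphi(t)=t^p$, let $n$ be large, and let $L\ge10$. Consider long-step methods that start in a fixed wide neighborhood and use block diagonal scalings on block diagonal problems.*

*With moderate steps, the best worst-case complexity is $\Theta(nL)$ for $p\le1$ and $\Theta(n^{p/(2p-1)}L)$ for $p>1$.*

*With arbitrary steps and depth $\ell\in[\ell_n,1/4]$, it is $\Theta(nL)$ for $p\le1$ and $\Theta(\ell^{p-1}nL)$ for $p>1$.*

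In particular, with moderate steps the polynomial equation $XS^2X=\nu^2I$ has complexity $\Theta(n^{2/3}L)$, which is strictly better than that of each of (1)–(4). For $p>1$, widening the neighborhood lowers the complexity, at least until the depth reaches $\ell_n$.

### 5.3 The Algorithm of Burer and Monteiro

Let $\Phi$ be the map (1), with $p=1$, or the $p$-th power of one of (2)–(4). Let $m_p$ be the mean of the $p$-th powers of the eigenvalues of $XS$.

For these maps, the algorithm of [5] uses the target $\nu^p=\sigma m_p$, and keeps its iterates in the neighborhood $\lambda_{\min}[XS]^p\ge(1-\gamma)m_p$. Its step reduces $m_p$ at least as much as any step whose whole segment stays in that neighborhood. It stops when $m_p$ has fallen by a factor $2^L$.

**Theorem 5.3.** *Fix $p>0$ and $\sigma,\gamma\in(0,1)$. With block diagonal scalings, this algorithm needs $\Omega(nL)$ iterations on problem (10), for large $n$ and $L\ge10$. If $p\ge1$ and the scalings are averaging, it terminates in $\mathcal O(nL)$ iterations on every problem.*

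*Proof.* The algorithm has the constant depth $(1-\gamma)^{1/p}$. Repeat the long-step case of the proof of Theorem 3.3 with $\theta\equiv\sigma^{-1/(2p)}$. As long as $r\le\bar r$, we have

$$d^p/2\le m_p\le(1+2\bar r^p/n)\,d^p.$$

For large $n$, every iteration is therefore long, and termination requires $\log_2d$ to fall by at least $(L-1)/p$. The counting argument gives $\Omega(nL)$.

Now let $p\ge1$. The mean of the $t_i^p$ is $1/\sigma$, and each $t_i^p$ is at least $(1-\gamma)/\sigma$. Hence $h(t_i)/t_i=\mathcal O(1)$ and $\sum t_i=\mathcal O(n)$, so $\eta=\mathcal O(\alpha^2n)$. For $\alpha\le c/n$, with $c$ a small constant, Lemma 4.1 gives

$$(t_i^+)^p=\big((1-\alpha)t_i^p+\alpha\big)\big(1+\mathcal O(\alpha^2n)\big).$$

It follows that

$$\frac{m_p^+}{m_p}=1-\alpha(1-\sigma)+\mathcal O(\alpha^2n),\qquad\min_i(t_i^+)^p-(1-\gamma)\frac{m_p^+}{\nu^p}\ge\alpha\gamma-\mathcal O(\alpha^2n).$$

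If $c$ is small enough, all these steps stay in the neighborhood, and the step $\alpha=c/n$ multiplies $m_p$ by $1-\Omega(1/n)$. ∎

Thus all four bounds in [5] can be replaced by $\mathcal O(nL)$. With block diagonal scalings and fixed $\gamma$, neither these maps nor the powers of (2)–(4) can do better.

### 5.4 Kernel Functions

The direction associated in [12] with a kernel function $\psi$ is the solution of (9) with

$$M_{ij}=\sqrt{t_it_j},\qquad h(t)=-\sqrt t\,\psi'(\sqrt t).$$

The conclusion of Lemma 2.1 holds for this direction, since (9) reduces to the equation of that lemma on a block where $XS$ is a multiple of the identity. Sections 3 and 4 use only that conclusion, equation (9), and the properties of $h$ listed in Subsection 2.2. They therefore apply to every kernel whose response has those properties.

For $\psi'(v)=v-v^{-q}$ with fixed $q>1$, we get $h(t)=t^{(1-q)/2}-t$ and

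$$K_n=\Theta\big(n^{(q+1)/(2q)}\big).$$

By Theorem 3.3(a), the exponent of [12] cannot be improved for SDP by any large-update method that uses this direction with moderate steps.

For $\psi'(v)=v-e^{1/v-1}$, the bound in [3] for linear programming is $\mathcal O(\sqrt n\log^2n\,L)$. Here $h(t)=\sqrt t\,e^{1/\sqrt t-1}-t$, which satisfies Assumption 2, and $\ell_n=\Theta(1/\log^2n)$. The best complexity of this direction for SDP, over large-update methods with moderate steps, is therefore $\Theta(\sqrt n\log n\,L)$.

### 5.5 Maps Approaching the Short-Step Bound

For $\varphi(t)=te^{1-1/t}$, we find

$$h(t)=\frac{t\,(e^{1/t-1}-t)}{1+t}.$$

Assumption 2 holds, $\ell_n=\Theta(1/\log n)$, and $K_n=\Theta(\sqrt{n\log n})$. Our last result shows how far such improvements can go.

**Theorem 5.4.** *(a) For every map satisfying Assumptions 1 and 2, $K_n/\sqrt n\to\infty$. Consequently, no long-step or large-update method based on such a map, with block diagonal scalings and moderate steps, has complexity $\mathcal O(\sqrt nL)$.*

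*(b) For every sequence $\omega_n\to\infty$, there is a map satisfying Assumptions 1 and 2 for which the Damped Long-Step Algorithm terminates in $\mathcal O(\omega_n\sqrt nL)$ iterations for all large $n$.*

*Proof.* Part (a) follows from (6), the limit $\ell_n\to0$, and Theorem 3.3(a).

For (b), choose a smooth decreasing function $h$ on $(0,\infty)$ such that $h(t)=1-t$ for $t\ge1/2$ and $h(\omega_n^{-2})\ge\sqrt n$ for all large $n$. This is possible because $\omega_n^{-2}\to0$. Define $\varphi(t)\equiv t$ for $t\ge1/2$, and

$$\varphi(t)\equiv1-\frac12\exp\Big(\int_t^{1/2}\frac{ds}{h(s)}\Big)\qquad(0<t\le1/2).$$

Then $\varphi$ is smooth, $\varphi'>0$, and its response is $h$, which satisfies Assumption 2. By Proposition 5.1, the map $\varphi(X^{1/2}SX^{1/2})$ satisfies Assumption 1 and admits averaging scalings.

At $\ell=\omega_n^{-2}$ we have $f(\ell)^2\ge n\ge n\ell$. Hence $\ell_n\ge\omega_n^{-2}$ and $K_n\le\omega_n\sqrt n$. Theorem 4.4(a) completes the proof. ∎

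Part (a) is consistent with the $\mathcal O(\sqrt nL)$ bounds of [1, 8], because the directions used there have a response that changes with $n$.
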